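# Data Collection Prioritization with a Solver: The Exact Budget–Width Exponent for Independent Answers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data collection prioritization (DCP) selects, from $M$ costly questions, an affordable set that minimizes the worst-case width of a quantity over a mixed-integer linear set of worlds. Khalfin showed that, unless P = NP, the optimal width cannot be approximated in polynomial time at the same budget. We determine what becomes possible when an algorithm may overspend and may call an exact mixed-integer solver polynomially often. Suppose the answers are independent, meaning that every combination of individually possible answers can occur. For each fixed $\gamma\ge1$, we come within a factor $\gamma$ of the optimal width by spending $O(M^{1/\lfloor\gamma\rfloor})$ times the budget. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, this exponent is optimal for every $\gamma$, and without independence the optimal exponent is 1. With independent answers and no overspending, we obtain a width factor $O(\sqrt{M\log M})$ and, under the same hypothesis, rule out $M^{1/4-\varepsilon}$.

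## 1 Introduction

A water utility is planning for a drought. It knows the capacity of each old pipe only to within an interval, and a mixed-integer model of its valves and pumps turns those capacities into a shortfall. Inspecting a pipe reveals its capacity and says nothing about the others. The utility wants the inspections that leave the narrowest range for the shortfall. Told that this problem is NP-hard to approximate, its engineers have two replies. They solve NP-hard problems daily with a commercial solver, and they can ask for more money. Their question is therefore a quantitative one: *with a solver at hand, how much extra budget guarantees a range at most twice, or three times, the best one available at the original budget?*

Choosing the inspections is an instance of *data collection prioritization* (DCP), introduced by Khalfin [8]. This paper answers the engineers' question for static DCP, up to an arbitrarily small change in the exponent.

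### 1.1 What a solver changes

Khalfin writes DCP at a fixed width as a covering problem. A *row* is a set of questions of which at least one must be asked. He solves the problem exactly by generating rows of minimum cardinality, and shows that a polynomial-time approximation of the width at the same budget, to any factor, would imply P = NP.

These two results use different models of computation. The exact method solves mixed-integer programs, and the lower bound concerns algorithms that cannot. The lower bound is thus compatible with a method that finds an optimal design after a few solver calls. We study the model in which polynomially many calls are allowed, and prove both upper and lower bounds in it.

### 1.2 From cheap rows to a staircase

Let $t$ be the optimal width. Say that a row has level $j$ if changing only the answers in it can move the quantity by more than $jt$. When answers are independent, the part of a level-$j$ row that lies in an optimal design has level $j-1$. So if the cheapest rows at two consecutive levels have similar costs, much of the higher one belongs to the optimal design, and we can afford to buy all of it. More levels force two consecutive costs to be closer.

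This argument profits only from whole levels, and our lower bound shows that the resulting staircase belongs to the problem itself. Table 1 summarizes the outcome.

**Table 1.** The infimum of the exponents $e$ for which polynomially many solver calls and $M^e$ times the budget guarantee width factor $\gamma$, assuming $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$.

| Width factor $\gamma$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[\beta,\beta+1)$ |
|---|---|---|---|---|
| Independent answers | $1$ | $1/2$ | $1/3$ | $1/\beta$ |
| Arbitrary answers | $1$ | $1$ | $1$ | $1$ |

### 1.3 Contributions

The nearest earlier results are of three kinds. The first concerns exact complexity. Decision-dependent information discovery with budget uncertainty is NP-complete [4], and an observation selection problem in Horn abduction is $\Sigma_4^p$-complete [15].

The second is Song's NP-hardness of approximating binary syndrome decoding within $M^{1-\varepsilon}$ (see [6, Theorem 1.1]). Syndrome decoding is DCP with parity questions and target width zero, so that result already extends Khalfin's bound to larger budgets. A solver, however, handles those instances exactly.

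The third kind does apply to solvers. Umans [14] and Ta-Shma, Umans and Zuckerman [13] used dispersers to prove $\Sigma_2^p$-hardness of approximation, reaching nearly linear factors. Blanc, Koch, Lange, Strassle and Tan [3] transferred this hardness to smallest certificates, and also gave a certification algorithm that uses an NP oracle. These problems require a Boolean value to be determined exactly, so they have no width to trade against cost.

The present paper adds the following.

(i) For independent answers, arbitrary costs and each fixed integer $\beta\ge1$, it gives a solver-assisted algorithm with width factor $\beta$ and budget factor $2\lceil M^{1/\beta}\rceil$ (Section 3).

(ii) It proves that, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, the exponent $1/\beta$ cannot be lowered at any width factor below $\beta+1$ (Section 4). A special case gives the second row of Table 1, which is of the same type as the bounds in [3, 13] and contains Khalfin's statement.

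(iii) For independent answers and under the same hypothesis, it separates a small overrun from none. Any fixed relative overrun permits a logarithmic width factor, whereas the original budget forces a polynomial one (Section 5).

## 2 The problem class

### 2.1 Worlds, designs, and algorithms

We work with the vacuous credal set and one quantity of interest. The admissible set $\Omega\ne\emptyset$ is given by rational mixed-integer linear constraints, with explicit finite bounds on all variables. Auxiliary variables count as part of a world. The quantity $f$ and the answer maps $h_a$, for $a\in\mathcal A=\{1,\dots,M\}$, are rational linear functions. The costs $c_a\ge0$ and the budget $B\ge0$ are rational, and $M\ge2$.

A *design* is a set $S\subseteq\mathcal A$, of cost $c(S)=\sum_{a\in S}c_a$. By the pair identity [8, Lemma 4], its residual width is

$$W(S)=\max\{f(\omega)-f(\omega'):\ \omega,\omega'\in\Omega,\ h_a(\omega)=h_a(\omega')\text{ for all }a\in S\}.\tag{1}$$

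Let $W^*=\min\{W(S):c(S)\le B\}$, and fix a design $S^*$ that attains it.

An *$(\alpha,\gamma)$-algorithm* always returns a design with $c(S)\le\alpha B$ and $W(S)\le\gamma W^*$. It is *solver-assisted* if it runs in deterministic polynomial time with an oracle that solves bounded mixed-integer linear programs. Such an oracle is polynomially equivalent to an NP oracle.

### 2.2 Independent answers

**Definition 1 (Independence).** The answers are *independent* if, for every choice of $z_a\in h_a(\Omega)$ for $a\in\mathcal A$, some $\omega\in\Omega$ has $h_a(\omega)=z_a$ for all $a$.

This is logical independence, and no probabilities are involved. The quantity may depend on the answers, and on unobserved variables, in any way that the constraints can express.

For $R\subseteq\mathcal A$, put $G(R)=W(\mathcal A\setminus R)$. This is the largest change in $f$ when only the answers in $R$ may change. It is nonnegative and nondecreasing in $R$. We call $R$ a *$\tau$-row* if $G(R)>\tau$.

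**Lemma 2 (Subadditivity).** *If the answers are independent, then $G(R\cup R')\le G(R)+G(R')$ for all $R,R'\subseteq\mathcal A$.*

*Proof.* Let $\omega$ and $\omega'$ give the same answers outside $R\cup R'$. By independence, some world $\omega''$ answers like $\omega'$ on $R$ and like $\omega$ elsewhere. Then $\omega$ and $\omega''$ agree outside $R$, while $\omega''$ and $\omega'$ agree outside $R'$. Add the inequalities $f(\omega)-f(\omega'')\le G(R)$ and $f(\omega'')-f(\omega')\le G(R')$. □

This is the worst-case form of a hybrid argument familiar from junta testing [5]. Our algorithms use independence only through this lemma.

### 2.3 The exchange between budget and width

**Theorem 3 (Budget–width exponent).** *Fix a real number $\gamma\ge1$, let $\beta=\lfloor\gamma\rfloor$, and fix $0<\varepsilon<1/\beta$.*

*(a) For instances with independent answers, there is a solver-assisted $(2\lceil M^{1/\beta}\rceil,\gamma)$-algorithm.*

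*(b) Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, there is no solver-assisted $(M^{1/\beta-\varepsilon},\gamma)$-algorithm for instances with independent answers.*

*(c) For arbitrary instances, a solver-assisted algorithm with budget factor $M^{1-\varepsilon}$ and any finite width factor, even one that depends on the instance, implies $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. If it makes no solver calls, it implies $\mathrm P=\mathrm{NP}$.*

*Parts (b) and (c) hold already for binary answers and unit costs.*

Buying every question of cost at most $B$ is an $(M,1)$-algorithm on all instances, so the exponent in (c) is also optimal.

The hypothesis $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$ holds unless the polynomial hierarchy collapses. It is also necessary. Deciding whether a partial design extends to an affordable one of a given width is in $\Sigma_2^p$, so equality of the two classes would give a solver-assisted $(1,1)$-algorithm.

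## 3 Covering with rows at several levels

### 3.1 What the solver computes

Fix the integer variables of (1) at optimal values, and apply Cramer's rule to an optimal vertex of the remaining linear program. This gives an integer $Q$ of polynomial bit length, computable from the instance, such that every $W(S)$ is a fraction in $[0,Q]$ with denominator at most $Q$.

If $\tau$ has denominator $d_\tau$, then $G(R)>\tau$ is equivalent to $G(R)\ge\tau+1/(d_\tau Q)$. Let $U$ bound the range of every answer map. A cheapest $\tau$-row disjoint from $S$ is then the support of an optimal $s$ in

$$\begin{aligned}\min\ \ &c^\top s\\ \text{s.t.}\ \ &\omega,\omega'\in\Omega,\qquad f(\omega)-f(\omega')\ge\tau+1/(d_\tau Q),\\ &|h_a(\omega)-h_a(\omega')|\le Us_a\quad(a\in\mathcal A),\\ &s\in\{0,1\}^{\mathcal A},\qquad s_a=0\quad(a\in S).\end{aligned}\tag{2}$$

This is a cost-weighted form of the minimum-cardinality rows of [8]. The next lemma lets us work with a guess $t$ for $W^*$.

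**Lemma 4 (Guessing the width).** *Let $\gamma$ be a positive integer. Suppose a solver-assisted procedure, given a rational $t\ge0$, either fails or returns a design of cost at most $\alpha B$ and width at most $\gamma t$. If it never fails when $t\ge W^*$, then there is a solver-assisted $(\alpha,\gamma)$-algorithm.*

*Proof.* Start with $[l,u]=[0,Q]$. The procedure succeeds at $u$. Repeatedly run it at the midpoint, moving $u$ there on success and $l$ there on failure. Throughout, $l\le W^*$. After polynomially many steps, $u-l<1/(\gamma Q^2)$, so the design found at $u$ has $W(S)<\gamma W^*+1/Q^2$. Both $W(S)$ and $\gamma W^*$ have denominator at most $Q$. Hence $W(S)\le\gamma W^*$. □

### 3.2 The algorithm

If $B=0$, the set of free questions is optimal, so assume $B>0$. The parameters are an integer $\beta\ge1$ and rationals $\theta\ge1$ and $\mu>0$ with

$$\mu\,\theta^{\beta-1}\ge B.\tag{3}$$

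Given $t\ge0$, proceed as follows.

**Step 1.** *Buy the cheap questions.* Set $S=\{a:c_a\le\mu\}$ and $\rho_0=\mu$.

**Step 2.** *Test.* If $W(S)\le\beta t$, stop. In that case return $S$ if $c(S)\le M\mu+\theta B$, and fail otherwise.

**Step 3.** *Generate rows.* For $j=1,\dots,\beta-1$, use (2) to find a cheapest $jt$-row $R_j$ disjoint from $S$, and set $\rho_j=c(R_j)$.

**Step 4.** *Buy one row.* If some $j$ satisfies $0<\rho_j\le\theta\rho_{j-1}$, add one such $R_j$ to $S$ and return to Step 2. Otherwise fail.

The rows in Step 3 exist because $\mathcal A\setminus S$ is a $\beta t$-row at that point. Each purchase enlarges $S$, so there are at most $\beta(M+1)$ solver calls.

Buying whole disjoint rows is a classical covering device (compare [2]), and the test in Step 4 resembles region growing [1]. What makes them work here is that the cost of a row at one level certifies the usefulness of the row above it.

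**Proposition 5 (Guarantee).** *Suppose the answers are independent, (3) holds, and $t\ge W^*$. Then the procedure returns a design with $W(S)\le\beta t$ and $c(S)\le M\mu+\theta B$.*

*Proof.* If $\beta=1$, then $\mu\ge B$. Step 1 buys a superset of $S^*$ at cost at most $M\mu$, and Step 2 returns it. Now let $\beta\ge2$.

Every set $R$ satisfies $G(R\setminus S^*)\le W(S^*)\le t$. This has two consequences. First, every $t$-row meets $S^*$. Second, by Lemma 2,

$$G(R\cap S^*)\ge G(R)-t.\tag{4}$$

Consider one execution of Step 3. Each $R_j$ is a $t$-row, so it contains a question of $S^*$. That question lies outside $S$, so it costs more than $\mu$. Thus $\rho_j>0$ for all $j$, and $c(R_1\cap S^*)\ge\rho_0$. For $j\ge2$, inequality (4) shows that $R_j\cap S^*$ is a $(j-1)t$-row. It is disjoint from $S$, so it costs at least $\rho_{j-1}$. Altogether,

$$c(R_j\cap S^*)\ge\rho_{j-1}\qquad(1\le j\le\beta-1).\tag{5}$$

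Next apply (4) to the $\beta t$-row $\mathcal A\setminus S$. It shows that $S^*\setminus S$ is a $(\beta-1)t$-row, and therefore

$$\rho_{\beta-1}\le B\le\theta^{\beta-1}\rho_0.$$

The $\beta-1$ ratios $\rho_j/\rho_{j-1}$ cannot all exceed $\theta$, so Step 4 does not fail.

By (5), the row bought in Step 4 has $c(R_j)\le\theta\,c(R_j\cap S^*)$. The purchased rows are pairwise disjoint, so their total cost is at most $\theta\,c(S^*)\le\theta B$. Step 1 costs at most $M\mu$. Hence the procedure stops in Step 2 and returns $S$. □

*Proof of Theorem 3(a).* Take $\theta=\lceil M^{1/\beta}\rceil$ and $\mu=\theta B/M$. Then (3) holds and $M\mu+\theta B=2\theta B$. Proposition 5 and Lemma 4 give a $(2\theta,\beta)$-algorithm, and $\beta\le\gamma$. □

## 4 Why the exponent cannot be lowered

We reduce from the $\Sigma_2^p$-complete problem [11] of deciding a sentence

$$\exists x\in\{0,1\}^n\ \forall y\in\{0,1\}^n:\ \varphi(x,y)=1,\tag{6}$$

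where $\varphi$ is a Boolean circuit. After adding unused variables, we may assume that $\varphi$ has at most $n$ gates and that $n$ exceeds any given constant. A string $y$ *refutes* $x$ if $\varphi(x,y)=0$. The sentence is true exactly when some $x^*$ has no refutation.

### 4.1 Small sets contain few candidates

Following Umans [14], we represent each candidate $x$ by a small set, chosen so that no moderately large set contains many representatives. We use the expanders of Guruswami, Umans and Vadhan [7, Theorem 1.3], with their error parameter set to $1/2$.

*For every constant $\xi>0$ and all integers $2\le K\le V$, there is a bipartite graph with $V$ left vertices, left degree $D=O((\log V\log K)^{1+1/\xi})$, and $m\le D^2K^{1+\xi}$ right vertices, in which every set $X$ of at most $K$ left vertices has at least $D|X|/2$ neighbors. The neighborhood $\Gamma(v)$ of a left vertex is computable in time polynomial in $\log V$.*

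Write $[m]=\{1,\dots,m\}$.

**Lemma 6 (Short lists).** *Fix a rational $\delta\in(0,1)$. For all sufficiently large $n$, one can compute polynomially bounded integers $k,m,d$ with*

$$n\le d\le k^\delta,\qquad k<m\le k^{1+\delta},$$

*for which there are sets $N(x)\subseteq[m]$, $x\in\{0,1\}^n$, of size at most $d$ with the following property. For every $Z\subseteq[m]$ with $|Z|\le k$, the list*

$$L(Z)=\{x:N(x)\subseteq Z\}$$

*has at most $2k$ members and is computable in time polynomial in $n$.*

*Proof.* Let $k=n^b$, for an integer constant $b$ chosen below. Take the graph above with $\xi=\delta/2$ and $K=2k+1$, whose left vertices are the nonempty binary strings of length at most $n$. For large $n$ we have $K\le V<2^{n+1}$. Hence $D\le n^{b_0}$, where $b_0$ depends only on $\delta$.

Choose $b\ge(4b_0+2)/\delta$ and set $d=nD$. Then $n\le d\le k^\delta$, and

$$m\le n^{2b_0}(3k)^{1+\delta/2}\le k^{1+\delta}.$$

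Any $2k+1$ left vertices have more than $k$ neighbors. So $m>k$, and when $|Z|\le k$, at most $2k$ strings $v$ have $\Gamma(v)\subseteq Z$.

Let $N(x)$ be the union of $\Gamma(v)$ over the $n$ nonempty prefixes $v$ of $x$. To compute $L(Z)$, start from the empty string. Repeatedly extend each retained string by one bit in both ways, and retain an extension $v$ only if $\Gamma(v)\subseteq Z$. At most $2k$ strings survive each round, and the survivors of round $n$ form $L(Z)$. □

### 4.2 A tree of refutations

One application of Lemma 6 yields a budget gap of about $k$ and a width gap of 2. We arrange many copies in a tree. Each level adds one to the width when (6) is false, while the whole tree leaves a width of at most one when (6) is true.

**Proposition 7 (Gap instances).** *Fix an integer $\beta\ge1$ and $0<\varepsilon<1/\beta$. From a sentence (6) one can construct, in polynomial time, an instance with independent binary answers, unit costs and $f(\Omega)\subseteq\{0,\dots,\beta+1\}$, such that:*

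*(i) if the sentence is true, then $W^*\le1$;*

*(ii) if it is false, every design of cost at most $M^{1/\beta-\varepsilon}B$ has width $\beta+1$.*

*Proof.* Apply Lemma 6 with a small $\delta$, fixed at the end of the proof.

*Construction.* Take the complete $m$-ary tree of height $\beta$, with leaves at height 0. Label the children of each internal node $1,\dots,m$. Each leaf stores one bit. Each internal node stores a *note*, which consists of $2k$ strings of $n$ bits. There is one unit-cost question for each stored bit.

Define *full* nodes from the leaves upward. A leaf is full if its bit is 1. For an internal node $u$, let $Z_u$ be the set of labels of its children that are not full. Then $u$ is full if $|Z_u|\le k$ and every $x\in L(Z_u)$ is refuted by some string in the note of $u$. Whether a node is full depends only on the bits stored in its subtree. Set

$$f=\begin{cases}0&\text{if no node is full},\\ 1+\text{the greatest height of a full node}&\text{otherwise.}\end{cases}$$

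A subtree of height $j$ stores $m^j+2kn\sum_{i=0}^{j-1}m^i\le5nm^j$ bits. In particular $M\le5nm^\beta$, which is polynomial in $n$. The budget is

$$B=5\beta nd\,m^{\beta-1}.$$

By Lemma 6, $f$ is computable in polynomial time. We can therefore construct a circuit that maps the stored bits to the indicators of $f\ge1,\dots,f\ge\beta+1$. Give each gate a binary variable and impose the usual linear inequalities for that gate. This defines $\Omega$. The quantity $f$ is the sum of the output variables. Every assignment of the stored bits extends to exactly one world, so the answers are independent.

*The true case.* Let $x^*$ have no refutation. Call a node *seen* if it, or one of its ancestors, has a label in $N(x^*)$. Ask for all bits stored at seen nodes. For each $0\le j<\beta$, at most $dm^{\beta-j-1}$ nodes of height $j$ have a label in $N(x^*)$, and the subtree of each stores at most $5nm^j$ bits. The design therefore costs at most $B$.

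Define $g$ like $f$, but counting only full nodes that are seen. All descendants of a seen node are seen, so the answers determine $g$. We claim that

$$g\le f\le g+1.$$

The first inequality is immediate, and so is the second when $f\le1$. Suppose $f=j+1\ge2$, and let $u$ be a full node of height $j$. Every member of $L(Z_u)$ has a refutation, so $x^*\notin L(Z_u)$. Some label in $N(x^*)$ thus lies outside $Z_u$. The child of $u$ with that label is full, is seen, and has height $j-1$. Hence $g\ge j$. This proves the claim, so the design has width at most 1.

*The false case.* Let $S$ be any design with $|S|\le k^\beta$. We build a world $\omega$. Give a leaf the bit 0 if its question is in $S$, and the bit 1 otherwise. Then fill in the notes in order of increasing height. At a node $u$ with $|Z_u|\le k$, include a refutation of each of the at most $2k$ members of $L(Z_u)$. These refutations exist because (6) is false. Set all remaining note bits arbitrarily.

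In $\omega$, an internal node that is not full has at least $k+1$ children that are not full. If the root were not full, there would be at least $(k+1)^\beta>|S|$ leaves with bit 0. So the root is full, and $f(\omega)=\beta+1$.

Let $\omega'$ have the same notes as $\omega$ and the bit 0 at every leaf. Since $m>k$, induction on the height shows that no node is full, so $f(\omega')=0$. The answers of $\omega$ and $\omega'$ differ only at leaves whose questions are outside $S$. Thus $W(S)=\beta+1$.

*The gap.* Put $\eta=(\beta+2)\delta$. For $n\ge5\beta$ we have $5\beta n\le k^{2\delta}$, which gives

$$B\le k^{\beta-1+\eta},\qquad M\le k^{\beta+\eta}.$$

Choose $\delta$ so small that $(1-\eta)/(\beta+\eta)\ge1/\beta-\varepsilon$. Then

$$M^{1/\beta-\varepsilon}B\le k^{1-\eta}\,k^{\beta-1+\eta}=k^\beta,$$

and (ii) follows from the false case. □

### 4.3 Consequences for algorithms

*Proof of Theorem 3(b).* Run the supposed algorithm on the instance of Proposition 7, and evaluate the returned design with one solver call. If (6) is true, its width is at most $\gamma<\beta+1$. If (6) is false, its width is $\beta+1$. This decides (6) in $\mathrm P^{\mathrm{NP}}$. □

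*Proof of Theorem 3(c).* Take the instance of Proposition 7 with $\beta=1$. Delete the worlds with $f=1$, by requiring the two output variables to be equal. Every width is now 0 or 2.

If (6) is true, then $W^*\le1$ still holds, so $W^*=0$. An algorithm with a finite width factor must then return a design of width 0. If (6) is false, the worlds $\omega$ and $\omega'$ of the false case survive, so the returned design has width 2. One solver call distinguishes the cases.

Now suppose that the algorithm makes no solver calls. Let $\varphi$ not depend on $y$, so that (6) asks whether $\varphi$ is satisfiable. The returned design $S$ has at most $k$ questions. Let $Z$ be the set of labels of the leaves it asks about.

If no member of $L(Z)$ satisfies $\varphi$, then each has a refutation. For $\beta=1$ this is all that the construction of $\omega$ and $\omega'$ needs, so $W(S)=2$. But $W(S)=0$ when $\varphi$ is satisfiable. Hence $\varphi$ is satisfiable exactly when $L(Z)$ contains a satisfying assignment, and Lemma 6 lets us check this in polynomial time. □

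## 5 Near the original budget

The number of levels in Section 3 need not be constant. Letting it grow makes the overrun small, and a final trimming removes the overrun altogether.

**Theorem 8 (Small overrun and no overrun).** *For instances with independent answers, there are:*

*(a) a solver-assisted $\big(1+\delta,\ O(\delta^{-1}\log(2M/\delta))\big)$-algorithm for every rational $\delta\in(0,1]$, with running time polynomial in the input length and $1/\delta$;*

*(b) a solver-assisted $\big(1,\ O(\sqrt{M\log M})\big)$-algorithm.*

*Proof.* (a) Take $\theta=1+\delta/2$ and $\mu=\delta B/(2M)$, and let $\beta$ be the least integer with $\theta^{\beta-1}\ge2M/\delta$. Then (3) holds, $M\mu+\theta B=(1+\delta)B$, and $\beta=O(\delta^{-1}\log(2M/\delta))$. Apply Proposition 5 and Lemma 4.

(b) Let $\delta=1/\lceil\sqrt{M/\lceil\log_2M\rceil}\,\rceil$, let $\beta$ be as in (a), and put $\gamma=\beta+\lceil\delta M\rceil$. Then $\gamma=O(\sqrt{M\log M})$. We describe a procedure to which Lemma 4 applies.

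Given $t$, compute $F=\{a:G(\{a\})>t\}$, and fail if $c(F)>B$. Otherwise make the questions in $F$ free, reduce the budget to $B'=B-c(F)$, and run the algorithm of (a). Add $F$ to its output and call the result $S$. Then $c(S\setminus F)\le(1+\delta)B'$.

Let $E$ consist of the $\lceil\delta|S\setminus F|\rceil$ most expensive questions of $S\setminus F$. They carry at least a fraction $\delta$ of its cost, so

$$c(S\setminus E)\le c(F)+(1-\delta)(1+\delta)B'\le B.$$

Return $S\setminus E$ if its width is at most $\gamma t$, and fail otherwise.

Suppose $t\ge W^*$. Every $t$-row meets $S^*$, so $F\subseteq S^*$. Thus $c(F)\le B$, and $S^*$ is affordable in the modified instance, which gives $W(S)\le\beta t$. Each $a\in E$ has $G(\{a\})\le t$. By Lemma 2,

$$W(S\setminus E)=G\big((\mathcal A\setminus S)\cup E\big)\le\beta t+|E|\,t\le\gamma t.$$

So the procedure does not fail. □

The polynomial loss in (b) cannot be replaced by the logarithmic loss in (a). To show this, we encode candidates by a list-decodable code, as Kumar and Sivakumar [9] did for NP witnesses, and decode by Sudan's interpolation method [12].

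**Theorem 9 (The cost of a strict budget).** *Fix $0<\varepsilon<1/4$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, there is no solver-assisted $(1,M^{1/4-\varepsilon})$-algorithm, even for independent binary answers and unit costs.*

*Proof.* Given (6), let $b=\lceil1/\varepsilon\rceil$, find a prime $q\in[n^b,2n^b]$, and put $\ell=\lfloor\sqrt q\rfloor$. For $x\in\{0,1\}^n$, let $p_x=\sum_{i=1}^nx_iX^{i-1}\in\mathbb F_q[X]$. Its graph $T_x\subseteq\mathbb F_q^2$ has $q$ points. Given a set $T\subseteq\mathbb F_q^2$ of $q$ points, call $x$ *heavy* for $T$ if $|T_x\cap T|>n\ell$.

*Listing the heavy candidates.* Since $(\ell+1)^2>q$, linear algebra gives a nonzero polynomial $P(X,Y)$, of degree at most $\ell$ in each variable, that vanishes on $T$. If $x$ is heavy, then $P(X,p_x(X))$ has degree at most $n\ell$ and more than $n\ell$ roots, so it is zero. Hence $Y-p_x(X)$ divides $P$. There are therefore at most $\ell$ heavy candidates. They can be listed by factoring $P$, which takes deterministic time polynomial in $q$ and the degrees [10].

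*Construction.* The questions ask for the bits of a *header* and for further bits $z_a$, $a\in\mathbb F_q^2$. The header consists of the indicator vector of a set $T\subseteq\mathbb F_q^2$ and of $\ell$ strings of $n$ bits. It is *valid* if $|T|=q$ and every candidate heavy for $T$ is refuted by one of those strings. Let

$$f=q\cdot(\text{number of ones in the header})+\mathbf 1\{\text{the header is valid}\}\sum_{a\in T}z_a.$$

This function is computable in polynomial time, and we encode it as in Proposition 7, so the answers are independent. There are $M=2q^2+\ell n\le3q^2$ questions. Set $B=M-q$.

*The true case.* Let $x^*$ have no refutation, and ask everything except the bits $z_a$ with $a\in T_{x^*}$. If the header is invalid, the answers determine $f$. If it is valid, then $x^*$ is not heavy for $T$, so at most $n\ell$ terms of the sum are unknown. Thus $W^*\le n\ell$.

*The false case.* An affordable design omits at least $q$ questions. If it omits a header bit, then flipping that bit when $z=0$ changes $f$ by $q$. Otherwise it omits the bits $z_a$ on some set $T$ of $q$ points. Every candidate has a refutation, so a valid header for $T$ exists. With that header, changing these bits from 0 to 1 changes $f$ by $q$. In both cases the width is at least $q$.

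*The gap.* For large $n$,

$$\frac q{n\ell}\ge q^{1/2-1/b}\ge q^{1/2-\varepsilon}>(3q^2)^{1/4-\varepsilon}\ge M^{1/4-\varepsilon}.$$

The supposed algorithm therefore returns a design of width below $q$ exactly when (6) is true. One more solver call decides the sentence. □

## 6 Limitations

Theorem 3 settles the budget exponent at every constant width factor. At the original budget our bounds do not meet: for independent answers, the width exponent is only shown to lie between $1/4$ and $1/2$.

The algorithms are polynomial in the number of solver calls, and a single call may be slow. Their guarantees need independent answers, or at least the inequality of Lemma 2, which can fail when a conservation law ties the measurements together. Theorem 3(c) shows that, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, some restriction of this kind is unavoidable.

We have treated static designs for one quantity under the vacuous credal set, with the budget as the only restriction on a design. We make no claim about the optimal exponents for sums of widths, adaptive policies, or scenario-structured credal sets.

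## References

[1] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM* 32, 1985.

[2] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2, 1981.

[3] G. Blanc, C. Koch, J. Lange, C. Strassle, and L.-Y. Tan. Certification with an NP oracle. arXiv:2211.02257, 2022.

[4] X. Chen, S. German, J. Omer, and M. Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.

[5] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences* 68, 2004.

[6] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

[7] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56, 2009.

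[8] M. L. Khalfin. Data collection prioritization: Choosing observations to contract credal sets. Preprint, October 2026.

[9] R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. *IEEE Conference on Computational Complexity*, 1999.

[10] A. K. Lenstra. Factoring multivariate polynomials over finite fields. *Journal of Computer and System Sciences* 30, 1985.

[11] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[12] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity* 13, 1997.

[13] A. Ta-Shma, C. Umans, and D. Zuckerman. Loss-less condensers, unbalanced expanders, and extractors. *ACM Symposium on Theory of Computing*, 2001.

[14] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *IEEE Symposium on Foundations of Computer Science*, 1999.

[15] Y. Yang. Choosing what to observe: Higher-order obstructions in Horn abduction. arXiv:2610.32805, 2026.
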